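# `Row-smooth` and `Profile-pool`: optimal competitive estimation of conditional distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A competitive estimator must do almost as well, on every distribution, as an oracle that knows the distribution up to the names of its symbols. For a single distribution, the optimal Kullback–Leibler regret is known up to logarithmic factors. For conditional distributions, such as $N$-gram models, these results can be applied one context at a time. The resulting bounds are vacuous when contexts are about as numerous as observations. We determine the minimax regret of the conditional problem up to universal constants. For a Poisson sample of size $n$, $k$ contexts and a vocabulary of size $v\ge\log\min\{k,n\}$, it is
$$\min\{kv/n,\ (k/n)^{2/3},\ 1/\log^2 n\}.$$
In particular, the optimal regret over unrestricted alphabets has exact order $1/\log^2n$. It is attained by pooling, through their profiles, the contexts seen at most about $\log^3 n$ times. When contexts form a tree of depth $d$, the logarithm is replaced by its $d$-fold iterate, and this rate is also optimal.

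## 1. Goals in competitive smoothing

An $N$-gram model estimates the law of a symbol $Y\in[v]$ given a context $X\in[k]$. Most pairs are never observed, so the counts must be smoothed (Katz, 1987; Chen and Goodman, 1999). Worst-case risk says little about how to do this, because it vanishes only when $kv=o(n)$. A more informative goal is to be almost as accurate, on every distribution, as the best method tailored to it.

We use Poisson sampling throughout. The data are independent counts $W_{xy}\sim\mathrm{Poi}(\lambda_{xy})$, where $\lambda=np$ and $p$ is the joint distribution of $(X,Y)$. An estimator $q$ has risk
$$r_n(p,q)=\mathbb E\sum_{x,y}p(x,y)\log\frac{p(y|x)}{q_W(y|x)}.$$

**Definition 1 (Competitive regret).** A *relabeling* is a map $(x,y)\mapsto(\sigma(x),\tau_x(y))$, where $\sigma,\tau_1,\dots,\tau_k$ are permutations. The risk of the oracle that knows $p$ up to relabeling, and the minimax regret, are
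$$r_n^*(p)=\inf_q\ \max_{p'\text{ a relabeling of }p}r_n(p',q),\qquad R(n,k,v)=\inf_q\sup_p\,\{r_n(p,q)-r_n^*(p)\}.$$

This oracle can use any discounting scheme, tuned with knowledge of $p$. Its discounts in one context may depend on the counts in all the others.

The case $k=1$ is the problem of Orlitsky and Suresh (2015). Up to logarithmic factors, they proved the upper bound $\min\{v/n,n^{-1/2}\}$ and the lower bound $\min\{v/n,n^{-2/3}\}$. Han et al. (2025) showed that nonparametric maximum likelihood attains the latter, again up to logarithmic factors.

Falahatgar et al. (2020) brought competitive analysis to $N$-gram smoothing. They established basic competitive properties of Kneser–Ney smoothing and gave a contextual version of the Good–Turing estimator. Worst-case rates for conditional distributions have also been characterized recently (arXiv:2612.31097).

For $R(n,k,v)$, the best vocabulary-free bound that we know how to derive from published work treats each context separately. It is $(k/n)^{2/3}$ times logarithmic factors. This does not vanish when $k$ is comparable to $n$, which is the usual situation in language modeling. The single-context lower bound does not simply add up over contexts either, since the oracle is not told which context is which. Our main result gives the rate.

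**Theorem 2.** *There are universal constants $c,C,n_*>0$ such that, for all $n\ge n_*$ and $k,v\ge2$ with $v\ge\log\min\{k,n\}$,*
$$c\,\Psi\le R(n,k,v)\le C\,\Psi,\qquad \Psi:=\min\left\{\frac{kv}{n},\ \Big(\frac kn\Big)^{2/3},\ \frac1{\log^2n}\right\}.$$
*The upper bound holds for all $k$ and $v$.*

The condition on $v$ covers every bigram model. It also covers every $N$-gram model with $N-1\le v/\log v$.

Section 2 reviews smoothing by counts. Section 3 defines the estimators, and Section 4 states their guarantees and the matching lower bounds. The Appendix contains the proofs. Logarithms are natural, and $c,C$ denote positive constants that may change from line to line.

## 2. Review of some smoothing strategies

Good (1953) estimates the total probability of the symbols seen $j$ times and divides it equally among them. The following definition extends this strategy to many contexts. We identify a context with its row of $W$, and write $N_x=\sum_yW_{xy}$, $\Lambda_x=\sum_y\lambda_{xy}$ and $|\lambda|=\sum_x\Lambda_x$.

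**Definition 3 (Profiles and rules).** The *profile* $Z_x$ is the multiset of nonzero counts in row $x$, and its size is $|Z_x|=N_x$. Let $\mathcal Z$ be the multiset of nonempty profiles, and let $M_x(j)=\sum_{y:W_{xy}=j}\lambda_{xy}$. A *rule* is a distribution $Q(\cdot|z,\mathcal Z)$ on $\{0,1,\dots\}$, with $Q(0|\emptyset,\mathcal Z)=1$. Its loss and regret are
$$L_\lambda(Q)=\mathbb E\sum_{x,j}M_x(j)\log\frac1{Q(j|Z_x,\mathcal Z)},\qquad \mathrm{Reg}_\lambda(Q)=L_\lambda(Q)-\inf_{Q'}L_\lambda(Q').$$

**Lemma 4.** $nR(n,k,v)=\inf_Q\sup_{|\lambda|=n}\mathrm{Reg}_\lambda(Q)$.

A rule that ignores $\mathcal Z$ is *separable*. No fixed separable rule can have vanishing regret over all alphabets.

**Example 5.** Let $k=n$ and $\Lambda_x=1$, and consider a context seen once. If every row is a point mass, the observed symbol recurs with probability $1$. If every row is uniform, it recurs with probability $1/v$. A separable rule makes the same prediction in both cases, so its regret is at least $cn$ in one of them.

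Information must therefore be shared between contexts. Katz (1987) does this by pooling Good–Turing statistics. Izbicki et al. (2020) pool feature values whose conditional laws agree up to rearrangement, in order to calibrate prediction regions.

We use the empirical Bayes strategy (Robbins, 1956) of learning the best separable rule from the data. This requires showing that the oracle gains little over that rule. Such comparisons go back to Hannan and Robbins (1955) and Greenshtein and Ritov (2009). They were sharpened by Han and Niles-Weed (2024) and Han et al. (2025). Lemma 12 gives a version for arbitrary sample spaces, which we apply both to symbols and to entire rows.

## 3. Smoothing rules based on profiles

### 3.1 `Row-smooth`

The first rule handles one row. Let $\Phi(w)$ be the number of its symbols with count $w$, and let $\nabla\phi(w)=\phi(w+1)-\phi(w)$. As in Acharya et al. (2013), we use Good–Turing for small counts, a smoothed version for intermediate counts, and essentially the empirical frequency for large counts. Our bandwidth depends on the largest possible number of symbols at each scale. This makes the errors sum geometrically over scales.

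**Definition 6 (`Row-smooth`).** Fix a large constant $m_*$ and a budget $m\ge m_*$. Let $w_0$ be the least power of two that is at least $m^{1/8}$, and $w_1$ the least power of two above $m^{2/3}$. For each power of two $\rho\in[w_0,w_1)$, set
$$\Delta=(m/\rho^{3/2})^{1/20},\qquad\varepsilon=\Delta/\sqrt\rho,\qquad h=\lceil1/\varepsilon\rceil,$$
$$A\phi(w)=\frac1h\sum_{u=0}^{h-1}\phi(w+u),\qquad K=\mathrm{Id}-(\mathrm{Id}-A^2)^{20}.$$
For $w\in[\rho,2\rho)$, let $\hat\xi(w)$ be the projection of $\nabla K\Phi(w)/K\Phi(w)$ onto $[-\varepsilon,\varepsilon]$, with $\hat\xi(w)=0$ if $K\Phi(w)\le0$. Let $Q_m(w|z)$ be proportional to
$$\widehat M(w)=(w+1)\cdot\begin{cases}\Phi(w+1)+1,&w<w_0,\\ \Phi(w)(1+\hat\xi(w)),&w_0\le w<w_1,\\ \Phi(w),&w\ge w_1.\end{cases}$$
For $N=|z|\ge1$, let $m(N)$ be the least power of two that is at least $\max\{2N,m_*\}$. `Row-smooth` is the rule
$$\widetilde Q(j|z)=\frac{N+1}{N+2}\,Q_{m(N)}(j|z)+\frac{\mathbb I(j\le N)}{(N+1)(N+2)}.\tag{1}$$

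### 3.2 `Profile-pool`

A row of size $m$ has $e^{\Theta(\sqrt m)}$ possible profiles. This suggests that rows with identical profiles can be pooled up to size about $\log^2n$. However, only $e^{O(m^{1/3})}$ profile distributions can be told apart (Lemma 13). Our second rule uses this fact to pool rows up to size about $\log^3n$.

For a single row $\lambda$, of any length, define
$$f_\lambda(z)=\mathbb P(Z=z),\qquad g_\lambda(z,j)=\mathbb E[M(j)\,\mathbb I(Z=z)].$$
Given a threshold $m_0$, call a row *light* if $1\le N_x\le m_0$ and *heavy* if $N_x>m_0$. We view $g_\lambda$ as a vector indexed by the light profiles $z$ and by $0\le j\le m_0$. Let $\mathcal Q$ be the set of separable rules on these indices with all entries at least $n^{-2}$, and put
$$\mathcal L(g,Q)=\sum_{z,j}g(z,j)\log\frac1{Q(j|z)}.$$

**Definition 7 (`Profile-pool`).** Let $m_0=\lfloor c_0\log^3n\rfloor$, for a small constant $c_0$.

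1. Take a smallest $(1/n)$-net $\mathcal N$, in $\ell_1$, of $\{g_\lambda:|\lambda|\le8m_0\}$.
2. For every tuple $g^1,\dots,g^{\lceil\sqrt n\rceil}\in\mathcal N$, choose a minimizer of $\mathcal L(\sum_ig^i,\cdot)$ over $\mathcal Q$. Let $\mathcal H$ be the set of these minimizers.
3. Choose $\widehat Q\in\mathcal H$ to minimize the leave-one-out loss
$$\widehat L(Q)=\sum_{x:\,2\le N_x\le m_0+1}\ \sum_{y:W_{xy}>0}W_{xy}\log\frac1{Q(W_{xy}-1\,|\,Z_x^{-y})},$$
where $Z_x^{-y}$ is the profile of row $x$ after one occurrence of $y$ is deleted.
4. Use $\widehat Q$ on light rows and `Row-smooth` on heavy rows.

Neither rule depends on $k$ or $v$.

## 4. Theoretical properties of `Row-smooth` and `Profile-pool`

### 4.1 Regret bounds

**Theorem 8.** *`Row-smooth` has regret at most $C\sum_x\Lambda_x^{1/3}$.*

**Theorem 9.** *If $n\ge n_*$ and $|\lambda|\le n$, then `Profile-pool` has regret at most $Cn/\log^2n$.*

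By concavity, the bound in Theorem 8 is at most $Ck^{2/3}n^{1/3}$. The add-one estimator has risk at most $kv/n$, as recalled in Appendix A.2. With Lemma 4, these three bounds give the upper half of Theorem 2.

### 4.2 Optimality

A row of mass $m$ can carry about $m^{1/3}$ nats of information about its own sorted probabilities. Once this exceeds $\log k$, the oracle benefits from having a list of only $k$ candidates. The crossover occurs at $m\approx\log^3k$, and it leads to the lower half of Theorem 2.

**Theorem 10.** *Under the conditions of Theorem 2, $R(n,k,v)\ge c\Psi$.*

Thus, for such vocabularies, treating contexts separately is minimax optimal up to $k\approx n/\log^3n$. Beyond this point, pooling keeps the order of the regret from growing.

### 4.3 Context trees

Now let $x=(x_1,\dots,x_d)$, and view $(x_1,\dots,x_d,y)$ as a path in a rooted tree. Suppose that the oracle knows $p$ up to an automorphism of this tree. It can then also exploit the fact that two contexts share a prefix. Let $R_d(n)$ be the resulting minimax regret, maximized over the sizes of all alphabets. Write $\log^{(d)}$ for the $d$-fold iterated logarithm.

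**Theorem 11.** *For every fixed $d\ge1$, $R_d(n)=\Theta\big((\log^{(d)}n)^{-2}\big)$.*

## 5. Final remarks

We determined the competitive regret of conditional distribution estimation without logarithmic gaps. The guarantees also apply to back-off models. Suppose that the mass of the unseen symbols is divided according to any back-off distribution. The risk then changes by a term that does not involve the rule, so our rules compete with every rule that uses the same back-off.

The comparison class does not include discounts that exploit the identity of a symbol across contexts. In particular, we do not address the conjecture of Falahatgar et al. (2020) about their generalization of Kneser–Ney smoothing. We also leave open the exact rate for vocabularies smaller than $\log\min\{k,n\}$. Finally, our constants are not optimized, and `Profile-pool` searches a class of superpolynomial size.

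## Appendix A. Proofs

Section A.1 proves the reduction to rules. Section A.2 collects auxiliary results. Sections A.3 to A.6 prove Theorems 8 to 11, in that order.

### A.1 Proof of Lemma 4

The risk is convex in $q$, and $r_n^*$ is invariant under relabelings. By averaging over relabelings, both infima in Definition 1 may therefore be restricted to equivariant estimators. The risk of such an estimator is constant on orbits.

An equivariant estimator gives equal probabilities to symbols with equal counts in a row. The total probability that it gives to count $j$ in row $x$ depends only on $(j,Z_x,\mathcal Z)$. It thus defines a rule $Q$, and
$$n\,r_n(p,q)=L_\lambda(Q)+\mathbb E\sum_{x,y}\lambda_{xy}\log\big(p(y|x)\,\Phi_x(W_{xy})\big).$$
The last term does not depend on $Q$. Conversely, any rule gives an equivariant estimator after renormalization over the counts that occur, and this cannot increase the loss. ∎

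### A.2 Auxiliary results

Let $\ell(a,b)=a\log(a/b)-a+b$, so that $0\le\ell(a,b)\le(a-b)^2/b$. For a nonnegative random variable $V$,
$$\mathbb E\ell(V,b)-\min_{b'}\mathbb E\ell(V,b')=\ell(\mathbb EV,b).\tag2$$
For $W\sim\mathrm{Poi}(\mu)$, we use the identity $\mathbb E[W\phi(W-1)]=\mu\,\mathbb E\phi(W)$ and the bounds
$$\mathbb E\ell(\mu,W+1)\le1,\qquad\mathbb P(W\le a)\le2^ae^{-\mu/2},\qquad\mathbb E[W\,\mathbb I(W\ge a)]\le\mu\,2^{1-a}e^{\mu}.\tag3$$
The first bound follows from $\mathbb E(W+1)^{-1}\le1/\mu$. The others follow from Markov's inequality for $2^{\mp W}$.

Normalizing a vector of estimates to the true row mass can only decrease its total $\ell$-loss. Hence the add-one estimator has $n\,r_n\le\sum_{x,y}\mathbb E\ell(\lambda_{xy},W_{xy}+1)\le kv$.

The next proof uses the random-order entropy argument of Radhakrishnan (1997), in the weighted form of Cuckler and Kahn (2009) and Anari and Rezaei (2019).

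**Lemma 12.** *Let $f_1,\dots,f_s$ be distributions on a countable set, with $\sum_z\max_if_i(z)\le S$. Let $\pi$ be a uniform permutation of $[s]$. Given $\pi$, let $V_l\sim f_{\pi(l)}$ independently. Let $a_l$ be the law of $\pi(l)$ given $V=(V_1,\dots,V_s)$, and $b_l$ its law given $V_l$ alone. Then*
$$D:=\sum_l\mathbb E\,\mathrm{KL}(a_l\|b_l)\le44\,S\log(e+es/S).$$

*Proof.* Conditional independence gives $I(\pi;V)\le\sum_lI(\pi(l);V_l)$. Since $\log s!\ge s\log s-s$,
$$H(\pi|V)\ge\sum_lH(\pi(l)|V_l)-s.$$

For an upper bound, draw independent uniform variables $U_l\in[0,1]$, and reveal the values $\pi(l)$ in decreasing order of $U_l$. Let $A_l$ be the $a_l$-mass of the values still unused just before $\pi(l)$ is revealed. The chain rule and Gibbs' inequality give
$$H(\pi|V)\le\sum_l\mathbb E\log\frac{A_l}{a_l(\pi(l))}=\sum_lH(\pi(l)|V)+\sum_l\mathbb E\log A_l.$$
Put $t=a_l(\pi(l))$ and $\varphi(t)=t\log(e/t)$. Given $(\pi,V,U_l)$, the mean of $A_l$ is $t+(1-t)U_l$. By Jensen's inequality,
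$$\mathbb E[\log A_l\mid\pi,V]\le\int_0^1\log(t+(1-t)u)\,du=-1+\frac{t\log(1/t)}{1-t}\le-1+\varphi(t).$$
Since $D=\sum_l[H(\pi(l)|V_l)-H(\pi(l)|V)]$, we obtain $D\le\sum_l\mathbb E\sum_ia_l(i)\varphi(a_l(i))$.

On $[0,1]$, the function $\varphi$ is increasing, concave and at most $1$. If $a\le10b$, then $\varphi(a)\le10\varphi(b)$. If $a>10b$, then $\ell(a,b)\ge1.3a$. In both cases, $a\varphi(a)\le10a\varphi(b)+\ell(a,b)/1.3$. Summing and rearranging gives
$$D\le44\sum_l\mathbb E\,\varphi\big(b_l(\pi(l))\big).$$
Finally,
$$\sum_l\mathbb E\,b_l(\pi(l))=\sum_z\frac{\sum_if_i(z)^2}{\sum_if_i(z)}\le S.$$
The result follows from Jensen's inequality and the monotonicity of $x\mapsto x\log(e+es/x)$. ∎

The next lemma bins probabilities, as in the profile redundancy bounds of Shamir (2006) and Acharya et al. (2012). We need a second-moment bound with no logarithm in the exponent.

**Lemma 13.** *There is a constant $C_0$ such that, for each $m\ge1$, some distribution $\mu$ on profiles satisfies*
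$$\sum_zf_\lambda(z)^2/\mu(z)\le e^{C_0m^{1/3}}\qquad\text{for every row }\lambda\text{ with }|\lambda|\le m.$$

*Proof.* Let $B=m^{1/3}$. For $b\ge0$, let bin $b$ contain the entries of $\lambda$ in $[b^4/B^2,(b+1)^4/B^2)$. Every nonempty bin with $b>B$ has mass at least $B^2$. Thus at most $2B$ bins with $b\ge1$ are nonempty.

*Bins $b\ge1$.* Suppose that the bin has entries $\lambda_1,\dots,\lambda_r$, with sum $u$. Put $t=\lceil\sqrt u\rceil$ and $\alpha=t^2/r\ge b^4/B^2$. Let $P$ be the law of its counts in a uniformly random order, and let $P'=\mathrm{Poi}(\alpha)^{\otimes r}$. For a uniform permutation $\sigma$, direct calculation gives
$$\sum\frac{P^2}{P'}=\mathbb E_\sigma\exp\Big(\sum_i\frac{(\lambda_i-\alpha)(\lambda_{\sigma(i)}-\alpha)}{\alpha}\Big).$$
The exponent has mean $(t^2-u)^2/t^2\le4$. The bin has width at most $15b^3/B^2$, so a transposition changes the exponent by at most $225b^2/B^2$. Revealing $\sigma$ one value at a time and applying the Azuma–Hoeffding bound gives
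$$\sum P^2/P'\le\exp(4+Crb^4/B^4)\le\exp(4+Cu/B^2).$$
The product of these bounds over the nonempty bins is at most $e^{CB}$.

*Bin $0$.* Let $N'$ be the number of ones in its profile, and $N''$ the sum of the other entries. At most $2^{N''}$ profiles have given values of $N'$ and $N''$. Hence there is a distribution $\mu_0\ge\frac15(1+N')^{-2}3^{-N''}$. In this bin,
$$\mathbb E\,9^{N''}\le\exp\Big(C\sum_i\lambda_i^2\Big)\le e^{CB}.$$
By Cauchy–Schwarz, the law $P$ of its profile satisfies $\sum P^2/\mu_0\le5\,\mathbb E[(1+N')^23^{N''}]\le e^{CB}$.

*Combining the bins.* The quantity $\sum P^2/P'$ is multiplicative over independent components, and it cannot increase when the profiles of the bins are merged. It is therefore at most $e^{CB}$ for a reference law that depends only on the list $(r_b,t_b)_{b\ge1}$.

Every such list satisfies $\sum_br_b(b/B)^4\le B$. Given $r_b\ge1$, there are at most $2+3\sqrt{r_b}\,b/B$ values of $t_b$. The number of lists is thus at most $\exp(B+\sum_{b\ge1}\gamma(b/B))$, where
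$$\gamma(x)=\log\Big(1+\sum_{r\ge1}(2+3x\sqrt r)e^{-rx^4}\Big).$$
We have $\gamma(x)\le C\log(2/x)$ for $x\le1$, and $\gamma(x)\le Ce^{-x}$ for $x\ge1$. So there are at most $e^{CB}$ lists. Let $\mu$ be the uniform mixture of their reference laws. ∎

### A.3 Proof of Theorem 8

For a single row of mass $\Lambda$, the best rule is $Q^*(j|z)=\mathbb E[M(j)|Z=z]/\Lambda$, and
$$\mathrm{Reg}_\lambda(Q)=\Lambda\,\mathbb E\,\mathrm{KL}\big(Q^*(\cdot|Z)\,\|\,Q(\cdot|Z)\big).\tag4$$
In particular, the regret given $Z$ is nonnegative.

**Lemma 14.** *For a single row of mass $\Lambda\le m$, with $m\ge m_*$, the rule $Q_m$ has regret at most $Cm^{1/3}$.*

*Proof.* Let $f_y$ be the mass function of $\mathrm{Poi}(\lambda_y)$, and let $M^*=\Lambda Q^*(\cdot|Z)$. Expanding $\ell$ gives
$$\sum_w\big[\ell(M(w),\widehat M(w))-\ell(M(w),M^*(w))\big]=\sum_wM(w)\log\frac{Q^*(w|Z)}{Q_m(w|Z)}+\ell\Big(\Lambda,\sum_w\widehat M(w)\Big).$$
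It suffices to bound the expectation of the left side. For $w\ge w_0$, its $w$-th term is at most
$$\sum_{y:W_y=w}\Big[\ell\Big(\lambda_y,\frac{\widehat M(w)}{\Phi(w)}\Big)-\ell\Big(\lambda_y,\frac{M^*(w)}{\Phi(w)}\Big)\Big].\tag5$$

**Small counts.** Fix $w<w_0$. Let $\nu=\mathbb E\Phi(w+1)$ and $\zeta=\sum_y\zeta_y$, where
$$\zeta_y=\frac{\lambda_y}{w+1}\mathbb I(W_y=w)-\mathbb I(W_y=w+1).$$
The $\zeta_y$ are independent and centered, and
$$\mathbb E|\zeta_y|^a=f_y(w+1)\big[1+(\lambda_y/(w+1))^{a-1}\big].$$
At most $m$ symbols have $\lambda_y>20(w+1)\log m$. By (3), each of them has $f_y(w+1)\le m^{-9}$. Using $a=2$ and $a=4$, we get $\mathbb E(\zeta-1)^4\le C(1+\nu)^2\log^3m$.

A Chernoff bound gives $\mathbb E(1+\Phi(w+1))^{-2}\le C(1+\nu)^{-2}$. By Cauchy–Schwarz,
$$\mathbb E\ell(M(w),\widehat M(w))\le(w+1)\,\mathbb E\frac{(\zeta-1)^2}{1+\Phi(w+1)}\le C(w+1)\log^{3/2}m.$$
The total over $w<w_0$ is at most $Cm^{1/4}\log^{3/2}m$.

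**Large counts.** Drop the negative terms in (5). At most $4m^{1/3}$ symbols have $\lambda_y\ge w_1/4$, and each contributes at most $1$ by (3). Any other symbol contributes at most $\mathbb E[(W_y+1)\mathbb I(W_y\ge w_1)]\le C\lambda_ye^{-cw_1}$. The total is at most $Cm^{1/3}$.

**Intermediate counts.** Fix $\rho$. We show that the counts in $[\rho,2\rho)$ contribute at most $C\Delta^3\sqrt\rho$. Note that $\Delta\ge1$. Also, $\varepsilon\le1/2$ and $40h\le\rho$ when $m_*$ is large.

*Step 1: localization.* Let $U=\{y:\rho/4\le\lambda_y\le8\rho\}$, so that $|U|\le4m/\rho=4\Delta^{20}\sqrt\rho$. By (3), the probability that some symbol outside $U$ has a count in $[\rho,3\rho]$ is at most $Cme^{-c\rho}$. The positive terms of (5) on this range always sum to at most $m\log m+3N$. Since $\rho\ge m^{1/8}$, this event contributes $O(1)$.

We may therefore compute $\Phi$ and $\hat\xi$ from $U$ alone, and drop the negative terms of the other symbols. Define
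$$F=\sum_{y\in U}f_y,\qquad \xi_y(w)=\frac{\lambda_y}{w+1}-1,$$
so that $\nabla f_y=\xi_yf_y$. Let $\bar\xi_y$ be the projection of $\xi_y$ onto $[-\varepsilon,\varepsilon]$, and put
$$\bar\xi(w)=\frac{\sum_{y\in U}f_y(w)\bar\xi_y(w)}{F(w)},\qquad T(w)=\sum_{y\in U}f_y(w)\frac{\xi_y(w)^2}{\varepsilon^2}\,\mathbb I(|\xi_y(w)|>\varepsilon).$$
Since $\mathbb E|\lambda_y-W_y-1|^{20}\le C\rho^{10}$ for $y\in U$,
$$\sum_{w=\rho}^{3\rho}T(w)\le C|U|\Delta^{-20}\le C\sqrt\rho.\tag6$$

*Step 2: comparison with the oracle.* Condition on the counts outside $U$. List the counts of $U$ in a random order, as $V_1,\dots,V_{|U|}$, and use the notation of Lemma 12. Both estimates in (5) are functions of $V$. By (2) and $\ell(a,b)\le(a-b)^2/b$, the contribution of the range is at most
$$4\rho\,\mathbb E\sum_{l:V_l\in[\rho,2\rho)}\Big(\sum_ya_l(y)\xi_y(V_l)-\hat\xi(V_l)\Big)^2.\tag7$$
Write the difference inside the square, evaluated at $V_l$, as
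$$\sum_ya_l(y)(\xi_y-\bar\xi_y)+\sum_y(a_l(y)-b_l(y))\bar\xi_y+(\bar\xi-\hat\xi).$$
By Jensen's inequality and (6), the first part contributes at most $C\rho\varepsilon^2\sqrt\rho=C\Delta^2\sqrt\rho$ to (7).

By Pinsker's inequality, the second part contributes at most $C\Delta^2D$. We have $f_y\le C/\sqrt\rho$ everywhere. Above $8\rho$, each $f_y$ is at most the mass function of $\mathrm{Poi}(8\rho)$. Lemma 12 therefore applies with $S=C\sqrt\rho$, and gives $D\le C\sqrt\rho\log(e\Delta)\le C\Delta\sqrt\rho$.

*Step 3: bias.* On $\mathbb Z$, the mass function $f$ of $\mathrm{Poi}(\mu)$ satisfies $\|\nabla f\|_1=\mathbb E|W-\mu|/\mu\le\mu^{-1/2}$. Writing $f_y$ as a $j$-fold convolution gives $\|\nabla^jf_y\|_1\le(j/\lambda_y)^{j/2}$. Also, $\|(\mathrm{Id}-A^2)\phi\|_1\le2h\|\nabla\phi\|_1$. Hence
$$\|F-KF\|_1+\varepsilon^{-1}\|\nabla(F-KF)\|_1\le C|U|\Delta^{-20}\le C\sqrt\rho.$$
With (6), this shows that
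$$\beta:=|F-KF|+\varepsilon^{-1}|\nabla(F-KF)|+T$$
has sum at most $C\sqrt\rho$ over $[\rho,2\rho)$.

*Step 4: variance.* Let $w\in[\rho,2\rho)$ and $0\le u\le40h$. Suppose that $|\xi_y(w+u)|\le\varepsilon$. Since $h/\rho\le2\varepsilon$, we have $\xi_y\le C\varepsilon$ on $[w,w+u]$. Since $h\varepsilon\le2$, it follows that $f_y(w+u)\le Cf_y(w)$. Thus
$$F(w+u)\le CF(w)+T(w+u).$$

The operator $K$ is $A^2$ times a fixed polynomial in $A$. So the coefficients of $K$ and of $\varepsilon^{-1}\nabla K$ are at most $C/h$ in absolute value, and are supported on shifts in $[0,40h]$. Put
$$\eta=|K(\Phi-F)|+\varepsilon^{-1}|\nabla K(\Phi-F)|,\qquad\overline T(w)=\frac1h\sum_{u=0}^{40h}T(w+u).$$
Each term of $\eta(w)$ is the absolute value of a centered sum of independent contributions, one for each symbol and each at most $C/h$ in size. Conditioning on one count affects only one contribution. Therefore, for every $y\in U$,
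$$\mathbb E[\eta(w)^2\mid W_y=w]\le\frac Ch\Big(F(w)+\overline T(w)+\frac1h\Big).\tag8$$

*Step 5: the ratio.* We claim that
$$|\hat\xi-\bar\xi|\le4\varepsilon\min\{1,(\eta+\beta)/F\}.\tag9$$
If $|K\Phi-F|\ge F/2$, this follows from $|\hat\xi-\bar\xi|\le2\varepsilon$. Otherwise $K\Phi>F/2$, and $|\hat\xi-\bar\xi|\le2|\nabla K\Phi-\bar\xi K\Phi|/F$. Since $|\nabla F-\bar\xi F|\le\varepsilon T$, this is at most $2\varepsilon(\eta+\beta)/F$.

Now use $\mathbb E[\Phi(w)X]=\sum_yf_y(w)\mathbb E[X|W_y=w]$ and $F\min\{1,\beta/F\}^2\le\beta$. By (8) and (9), the third part contributes at most
$$C\Delta^2\sum_{w=\rho}^{2\rho-1}\Big[\beta+\min\Big\{F,\frac{F+\overline T+1/h}{hF}\Big\}\Big]\le C\Delta^2\sum_{w=\rho}^{2\rho-1}\Big[\beta+\overline T+\frac1h\Big]\le C\Delta^3\sqrt\rho.$$
For the first inequality, consider separately the cases $F\le\overline T+1/h$ and $F>\overline T+1/h$.

Finally, $\Delta^3\sqrt\rho=m^{1/3}(\rho^{3/2}/m)^{11/60}$. The sum over powers of two $\rho\le m^{2/3}$ is at most $Cm^{1/3}$. ∎

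**Lemma 15.** *Let $\psi$ be nonincreasing, with $m\psi(m)\ge1$ for $m\ge m_*$. Suppose that each $Q_m$ has regret at most $Cm\psi(m)$ on single rows of mass at most $m$. Then the rule (1) has the following properties.*

*(a) Its regret on a single row of mass $\Lambda$ is at most $C\Lambda\psi(\Lambda)$ if $\Lambda\ge m_*$, and at most $C\Lambda$ otherwise.*

*(b) If $|\lambda|\le n$ and $m_0\ge8m_*$, its expected loss on heavy rows exceeds that of any rule by at most $Cn\psi(m_0/8)$.*

*Proof.* (a) The loss of (1) on a row is at most $2\Lambda\log(N+2)$. This settles the case $\Lambda<m_*$. For $\Lambda\ge m_*$, it shows that the event $N\notin[\Lambda/2,2\Lambda]$ contributes $O(1)$.

On the complementary event, $m(N)$ is one of the three powers of two in $[\Lambda,8\Lambda)$. The mixing in (1) costs at most $\Lambda/(N+1)\le2$. By (4), the rest is at most the sum of the regrets of the three rules $Q_m$.

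(b) Given the other rows, any rule acts on row $x$ as a function of $Z_x$. Since rows are independent, it cannot beat the rule $Q^*$ of that row on the event $N_x>m_0$. By (4) and (a), rows with $\Lambda_x\ge m_0/8$ contribute at most $C\Lambda_x\psi(m_0/8)$ each. Any other row contributes at most
$$2\Lambda_x\,\mathbb E[\log(N_x+2)\,\mathbb I(N_x>m_0)]\le C\Lambda_xe^{-cm_0}\le C\Lambda_x\psi(m_0/8).\qquad∎$$

*Proof of Theorem 8.* By the conditioning argument in (b), the regret is at most the sum of the single-row regrets. Apply Lemmas 14 and 15(a) with $\psi(m)=m^{-2/3}$. ∎

### A.4 Proof of Theorem 9

In this section, $\widetilde O$ hides powers of $\log n$.

**Lemma 16.** *Let $|\lambda|\le n$ and $1\le m_0\le\log^3n$. Suppose that:*

*(i) some distribution $\mu$ satisfies $\sum_zf(z)^2/\mu(z)\le n^{0.1}$ for the profile law $f$ of every row of mass at most $8m_0$;*

*(ii) $\log|\mathcal N|\le n^{0.2}$.*

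*Then the expected loss of $\widehat Q$ on light rows exceeds that of any rule by at most $\widetilde O(n^{0.9}+ne^{-m_0})$.*

*Proof.* Let $\mathcal S=\{x:n^{-0.1}<\Lambda_x\le8m_0\}$ and $s=|\mathcal S|\le n^{1.1}$. Write $f_x,g_x$ for the functions associated with row $x$, and put
$$F=\sum_{x\in\mathcal S}f_x,\qquad G=\sum_{x\in\mathcal S}g_x,\qquad L_0=\min_{Q\in\mathcal Q}\mathcal L(G,Q).$$
By Cauchy–Schwarz and (i),
$$\sum_z\Big(\sum_{x\in\mathcal S}f_x(z)^2\Big)^{1/2}\le\sqrt s\,n^{0.05}\le n^{0.6}.\tag{10}$$

*Step 1: no rule does much better than $L_0$.* Take any rule $Q'$. On light rows, move its mass onto $\{0,\dots,m_0\}$, and mix it with the uniform distribution on that set, using weight $1/n$. This costs at most $2$ and makes every entry at least $n^{-2}$.

Discard the nonnegative loss of the rows outside $\mathcal S$, and condition on those rows. List the profiles of $\mathcal S$ in a random order, as in Lemma 12. The remaining loss is $\mathbb E\sum_l\sum_xa_l(x)c_l(x)$, where $c_l=0$ unless $V_l$ is light, and in that case
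$$c_l(x)=\sum_j\frac{g_x(V_l,j)}{f_x(V_l)}\log\frac1{Q'(j|V_l,\mathcal Z)}\in[0,16m_0\log n].$$
Here $0/0=0$. Lemma 12 and (10) give $D=\widetilde O(n^{0.6})$. By Pinsker's inequality and Cauchy–Schwarz, replacing every $a_l$ by $b_l$ changes the loss by $\widetilde O(\sqrt{sD})=\widetilde O(n^{0.85})$.

After this replacement, the $l$-th term is
$$\sum_j\frac{G(V_l,j)}{F(V_l)}\log\frac1{Q'(j|V_l,\mathcal Z)}.$$
Minimize it over the prediction, and use $\sum_l\mathbb P(V_l=z)=F(z)$. The expected total is at least $L_0$. Thus every rule has light loss at least $L_0-\widetilde O(n^{0.85})$.

*Step 2: some candidate almost attains $L_0$.* This is trivial if $s=0$. Otherwise we use Maurey's sampling argument. Draw $x_1,\dots,x_r$ independently and uniformly from $\mathcal S$, where $r=\lceil\sqrt n\rceil$. Since $g_x(z,j)\le8m_0f_x(z)$, inequality (10) gives
$$\mathbb E\Big\|G-\frac sr\sum_ig_{x_i}\Big\|_1\le\sqrt{\frac sr}\sum_{z,j}\Big(\sum_{x\in\mathcal S}g_x(z,j)^2\Big)^{1/2}=\widetilde O(n^{0.9}).$$
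Replacing each $g_{x_i}$ by a point of $\mathcal N$ adds at most $s/n$. For $Q\in\mathcal Q$, the map $\mathcal L(\cdot,Q)$ is $(2\log n)$-Lipschitz in $\ell_1$. Hence
$$\min_{Q\in\mathcal H}\mathcal L(G,Q)\le L_0+\widetilde O(n^{0.9}).$$

*Step 3: selection.* Let $\widetilde L(Q)=\sum_{x\text{ light}}\sum_jM_x(j)\log(1/Q(j|Z_x))$ be the realized loss. By the Poisson identity in Section A.2, each row contributes the same expectation to $\widetilde L(Q)$ and to $\widehat L(Q)$.

Restricted to $\mathcal S$, both quantities are sums of $s$ independent terms in $[0,16m_0\log n]$, with mean $\mathcal L(G,Q)$. Since $\log|\mathcal H|\le2n^{0.7}$, Hoeffding's inequality bounds their expected largest deviations over $\mathcal H$ by $\widetilde O(\sqrt{sn^{0.7}})=\widetilde O(n^{0.9})$.

For either quantity, the expected maximum over $\mathcal H$ of the part outside $\mathcal S$ is at most
$$2\log n\sum_{x\notin\mathcal S}\Lambda_x\,\mathbb P(1\le N_x\le m_0)\le2n\log n\,(n^{-0.1}+e^{-m_0}),$$
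where we used (3). Since $\widehat Q$ minimizes $\widehat L$, we conclude that $\mathbb E\widetilde L(\widehat Q)\le L_0+\widetilde O(n^{0.9}+ne^{-m_0})$. Combine this with Step 1. ∎

*Proof of Theorem 9.* Take $C_0\ge1$ and $c_0=(20C_0)^{-3}$. Condition (i) then follows from Lemma 13.

For (ii), each coordinate of $g_\lambda$ has the form
$$c(z,j)\,e^{-|\lambda|}\sum_{y_1,\dots,y_b\text{ distinct}}\ \prod_{i=1}^b\lambda_{y_i}^{e_i}.$$
Here $c(z,j)\in[0,1]$ and the positive integers $e_i$ depend only on $(z,j)$, and $\sum_ie_i\le m_0+1$. By inclusion–exclusion over set partitions, the sum is a polynomial in the power sums $\sum_y\lambda_y^a$, for $1\le a\le m_0+1$. Its degree is at most $m_0+1$, and its absolute coefficients sum to at most $(m_0+1)!$.

The power sums lie in $[0,(8m_0)^{m_0+1}]$, and $g_\lambda$ has $e^{O(m_0)}$ coordinates. So $g_\lambda$ is an $\exp(m_0^{O(1)})$-Lipschitz function of the power sums. Taking one row from each occupied cell of a sufficiently fine grid gives $\log|\mathcal N|=(\log n)^{O(1)}$.

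Empty rows have zero loss. By Lemmas 14, 15(b) and 16, the regret is at most
$$Cn\,m_0^{-2/3}+\widetilde O(n^{0.9})\le Cn/\log^2n.\qquad∎$$

### A.5 Proof of Theorem 10

Call a prior on distributions over $[k']\times[v]$ *balanced* if it has finite support, is invariant under relabelings, and always makes $X$ uniform. Let $\mathcal O$ be the orbit of the random distribution. Let $\mathcal I(s)=I(\mathcal O;W)$ be the mutual information at Poisson sample size $s$.

**Lemma 17.** *For a balanced prior, $k>k'$ and $0<n_0<n_1\le n/8$,*
$$nR(n,k,v)\ge\frac{n_0}{n_1}\big(\mathcal I(n_1)-\mathcal I(n_0)\big)-\frac Cn.$$

*Proof.* Let $I_N$ be the mutual information between $\mathcal O$ and $N$ observed pairs. Differentiating the Poisson mixture gives $\mathcal I'(s)=\mathbb E[I_{N+1}-I_N]$, with $N\sim\mathrm{Poi}(s)$. A new context $X$ is independent of $(\mathcal O,W)$. Hence, for a new pair $(X,Y)$,
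$$\mathcal I'(s)=H(Y|X,W)-H(Y|X,W,\mathcal O).$$
Given $\mathcal O$, the prior is uniform on the orbit. Its Bayes estimator is then equivariant and has risk $r_s^*(p)$. So $\mathcal I'(s)$ is the Bayes risk minus the mean oracle risk, and $\mathcal I'(s)\le R(s,k',v)$. By the mean value theorem, some $s\in[n_0,n_1]$ satisfies
$$sR(s,k',v)\ge\frac{n_0}{n_1}\big(\mathcal I(n_1)-\mathcal I(n_0)\big).$$

It remains to pass from $s$ to $n$. Extend any $k'\times v$ matrix $\lambda'$ of mass $s$ to a $k\times v$ matrix $\lambda$ by placing mass $n-s$ on one entry of a new row. Any rule for the large problem gives a rule for the small one, by averaging over the count of the new row. This construction does not depend on $\lambda'$, and by convexity it does not increase the loss.

Conversely, take a rule $Q'$ for the small problem. On profiles of size above $n/2$, predict the largest count. On the other profiles, apply $Q'$ after deleting the profiles of size above $n/2$ from $\mathcal Z$. Outside an event of probability $Ce^{-cn}$, this has the same loss as $Q'$. On nonempty rows, mix it with the distribution $j\mapsto2^{-j-1}$, using weight $n^{-2}$. The mixing and the exceptional event together cost at most $C/n$.

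Thus $\inf_QL_\lambda(Q)\le\inf_QL_{\lambda'}(Q)+C/n$. By Lemma 4, $nR(n,k,v)\ge sR(s,k',v)-C/n$. ∎

The prior below perturbs well-separated probabilities, as in lower bounds for a single distribution (Acharya et al., 2012; Orlitsky and Suresh, 2015).

**Lemma 18.** *There is a constant $\alpha\in(0,1)$ with the following property. Let $J$ be even, with $2\le J\le v$ and $\log k'\le2J$. Then some balanced prior satisfies*
$$\mathcal I(k'J^3/\alpha)-\mathcal I(k'J^3)\ge k'J.$$

*Proof.* Choose $\delta$ so that $\frac14\log\frac1{5\delta}=C_0+4$, and let $\alpha=\delta^2/64$. For $u\in[0,1)^{J/2}$, let $\theta(u)$ be the sorted probability vector with entries
$$\frac1J\Big(1\pm\frac{j-1+u_j}{J}\Big),\qquad j=1,\dots,J/2.$$
The order of these entries does not depend on $u$, and all of them are at most $2/J$. Hence
$$\big\|\sqrt{\theta(u)}-\sqrt{\theta(u')}\big\|_2^2\ge\frac{\|u-u'\|_2^2}{4J^3}.$$
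By comparing volumes, the cube contains at least $(5\delta)^{-J/2}$ points at mutual distances above $\delta\sqrt{J/2}$. Let $\Theta$ be the corresponding set of vectors.

Give each context probability $1/k'$. Independently for each row, draw $\theta_x$ uniformly from $\Theta$, pad it with zeros and permute it uniformly. This prior is balanced. Let $i(t)$ be the mutual information between $\theta_x$ and its row when the row has mass $t$. The profile is sufficient for $\theta_x$, so Lemma 13 gives
$$i(J^3)\le\max_{\theta}\mathrm{KL}(f_{J^3\theta}\|\mu)\le C_0J.$$

At $t=J^3/\alpha$, the vectors $\sqrt{t\theta}$ are more than $2\sqrt{2J}$ apart. Sorting is a contraction in $\ell_2$, and $\mathbb E(\sqrt W-\sqrt\mu)^2\le1$ for $W\sim\mathrm{Poi}(\mu)$. With probability at least $1/2$, the sorted square roots of the counts are therefore within $\sqrt{2J}$ of $\sqrt{t\theta_x}$. Fano's inequality gives
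$$i(J^3/\alpha)\ge\tfrac12\log|\Theta|-\log2\ge(C_0+3)J.$$

The orbit $\mathcal O$ is the multiset of the $\theta_x$, and it leaves at most $k'!$ possible orders. By the chain rule,
$$k'i(t)-k'\log k'\le\mathcal I(k't)\le k'i(t).\tag{11}$$
The difference in the statement is thus at least $k'(3J-\log k')\ge k'J$. ∎

*Proof of Theorem 10.* Let
$$k'=\min\Big\{k-1,\Big\lfloor\frac{\alpha n}{8\log^3n}\Big\rfloor\Big\},\qquad J_0=\min\Big\{v,\Big(\frac{\alpha n}{8k'}\Big)^{1/3}\Big\},$$
and let $J$ be the largest even integer not above $J_0$. For large $n$ we have $k'\ge1$, and the assumption on $v$ gives $J_0\ge\max\{2,\log k'\}$. Thus $J\ge J_0/2$, and Lemmas 17 and 18 yield
$$nR(n,k,v)\ge\alpha k'J-C/n\ge c\,k'J_0.$$
If $k'=k-1$, this is at least $c\min\{kv,k^{2/3}n^{1/3}\}$. Otherwise, $J_0\ge\log k'\ge\frac12\log n$, and it is at least $cn/\log^2n$. In both cases it is at least $cn\Psi$. ∎

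### A.6 Proof of Theorem 11

Let $\psi_d(n)=(\log^{(d)}n)^{-2}$. Constants may now depend on $d$.

Call the subtrees of the root *blocks*. Each block is a problem of depth $d-1$. The *type* of a block is the isomorphism class of its tree of counts, after the nodes with count zero are removed. A *marked type* also distinguishes one nonempty context. A rule now predicts in each nonempty context from its marked type $u$ and the multiset of all types. For $d=1$, blocks are rows, and both kinds of type are profiles.

Read "block" for "row", and let $N_x$ and $\Lambda_x$ be the total count and mass of a block. Let $f_\lambda$ be the law of its type. Let $g_\lambda(u,j)$ be the expected sum of $M(j)$ over its contexts with marked type $u$. The leave-one-out loss scores each observation after deleting it from its block.

With these conventions, Lemmas 4 and 17 hold with the same proofs. In Lemma 17, the new block has all its mass on one leaf. The proofs of Lemmas 15 and 16 use the following facts about rows, all of which hold for blocks:

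- Blocks are independent, and empty contexts have zero loss.
- The best single-block rule minimizes the loss separately for each type.
- The sum of $g_\lambda(u,j)$, over $j$ and the marked versions $u$ of a type $z$, is at most $|\lambda|f_\lambda(z)$.
- A light type has $(\log n)^{O(1)}$ pairs $(u,j)$. Here there are at most $m_0(m_0+1)$.

*Upper bound.* We show by induction that some rule of depth $d$, independent of the alphabets, has regret at most $Cn\psi_d(n)$ whenever $|\lambda|\le n$ and $n$ is large. Theorem 9 is the case $d=1$.

Let $d\ge2$. A type of size $N$ is encoded by a rooted tree with at most $(d+2)N$ nodes, with one leaf for each observation. So there are at most $C_1^N$ such types, for a constant $C_1$. Take $\mu(z)\propto(2C_1)^{-|z|}$. Then
$$\sum_zf_\lambda(z)^2/\mu(z)\le2\,\mathbb E(2C_1)^N\le2e^{2C_1|\lambda|}.$$
Let $m_0=\lfloor c\log n\rfloor$, with $c$ small. Condition (i) of Lemma 16 holds. The vector $g_\lambda$ has at most $n^{0.1}$ coordinates, each in $[0,8m_0]$, so (ii) holds as well. Apply Lemma 15(b) with the rules of depth $d-1$, and Lemma 16 to the light blocks. The regret is at most
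$$Cn\psi_{d-1}(m_0/8)+n^{1-c'}\le Cn\psi_d(n).$$

*Lower bound.* We claim that, for every large $s$, there are a balanced prior of depth $d$ and a number $s'\in[s/2,s]$ such that
$$\mathcal I(s')-\mathcal I(\alpha s')\ge c\,s\,\psi_d(s).$$
For $d=1$, apply Lemma 18 with an even $J\in[\log s,\log s+2]$, $k'=\lfloor\alpha s/J^3\rfloor$ and $s'=k'J^3/\alpha$.

For $d\ge2$, apply the claim at depth $d-1$ and sample size $\log^2s$. This gives a prior and a number $m'\in[\frac12\log^2s,\log^2s]$. Draw $k'=\lfloor s/m'\rfloor$ blocks independently from this prior, give them equal probabilities, and set $s'=k'm'$. The orbit of the tree is the multiset of the orbits of its blocks. As in (11),
$$\mathcal I(s')-\mathcal I(\alpha s')\ge k'\big(c\log^2s\cdot\psi_{d-1}(\log^2s)-\log k'\big)\ge c'\,s\,\psi_d(s).$$
The last step uses $\log k'\le\log s=o(\log^2s\cdot\psi_d(s))$ and $\psi_{d-1}(\log^2s)=\Theta(\psi_d(s))$. This proves the claim. Taking $s=n/8$ and applying Lemma 17 gives $R_d(n)\ge c\,\psi_d(n)$. ∎
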